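\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\fmm}[1]{\bar{\mathcal{#1}}}

\title{Selection of Equilibrium States\\ in Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fluid model of a many-server queue with abandonment can have a whole interval of equilibrium waiting times. It then does not determine the steady state of the queue, even to first order. We identify the equilibrium that the queue selects. We consider stationary $GI/GI/N+GI$ queues at or above critical load, with interarrival times of finite fourth moment, nonlattice service times of finite mean, and an arbitrary patience time distribution on $(0,\infty)$. When the interval has positive length and the arrival rate is proportional to $N$, the selected equilibrium is random, and it moves slowly through the interval as a reflected Gaussian process. Its law converges to the uniform distribution if and only if the service time distribution is in the domain of attraction of the normal law. For service tails that vary regularly with index $-\alpha\in(-2,-1)$, the limit is a reflected fractional Brownian motion, which favors the ends of the interval. For $\alpha=1$, only the two extreme equilibria survive.
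\end{abstract}

\section{Introduction}

This paper studies the steady state of a large many-server queue whose fluid model has more than one equilibrium. In the fluid model of \citet{Whitt2006}, an equilibrium at or above critical load is indexed by a waiting time $\omega$ that solves $\lambda(1-F(\omega))=\mu$. Here $\lambda$ is the arrival rate per server, $\mu$ is the service rate and $F$ is the patience time distribution. If $F$ is flat at the relevant level, the solutions fill an interval. This happens at critical load whenever patience is bounded away from zero. In a queue with a fixed time-out $D$, for example, every waiting time between $0$ and $D$ is an equilibrium.

\citet{KangRamanan2010} and \citet{Zhang2013} justified the fluid model on finite time intervals. \citet{LongZhang2013} took up its convergence as time grows. They observed that there may be many equilibria, but did not ask which one describes the stochastic system. The work on stationary distributions sets this case aside. \citet{KangRamanan2012} showed by example that the many-server limit and the long-time limit need not commute, and assumed uniqueness of the equilibrium in their convergence result. \citet{AKKR2021} pointed out that a limit of stationary distributions is a priori only a \emph{random} fixed point of the fluid dynamics. They proved that it is deterministic when the equilibrium is unique, under conditions on the service hazard rate (decreasing, or bounded away from zero and infinity). To our knowledge, the limit in the non-unique case is available only for exponential service. There, with Poisson arrivals, the formula of \citet{BH1981} shows that the waiting time becomes uniform on the interval.

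We treat every nonlattice service time distribution with a finite mean. Arrivals are renewal with a finite fourth moment, the load is at least critical, and $F$ is any distribution on $(0,\infty)$. Theorem~\ref{thm:collapse} shows that any stationary regime is close to the equilibrium indexed by its current waiting time. Theorem~\ref{thm:process} describes the motion of this waiting time through a nondegenerate interval of equilibria, when the arrival rate is close enough to $N\lambda$. It is a reflected Gaussian process, on a time scale between $\sqrt N$ and $N$ that is set by the service tail. Theorem~\ref{thm:law} describes the resulting law when the drift vanishes. It is uniform, and hence insensitive to the service distribution, exactly on the domain of attraction of the normal law. Thus the tail of the service distribution can affect the stationary waiting time at first order, although the equation for $\omega$ involves only its mean.

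The difficulty is that fluid limits are informative on bounded time intervals, while the selection takes a diverging time. With heavy tails, the server pool remembers its past throughout that time, including its past idleness. We show that this memory acts only through a martingale term. The decomposition we start from is of the kind used by \citet{KP1997}, \citet{Reed2009} and \citet{PuhalskiiReed2010}. We control the remainder by a maximum principle, modeled on the proof of the renewal theorem in \citet[XI.2]{Feller1971}, and by a self-bounding estimate for the truncated variation \citep{Lochowski2013} of the flow into service. The necessity part of Theorem~\ref{thm:law} rests on Gaussian integration by parts. One-dimensional diffusion limits for many-server queues were obtained in other slow regimes by \citet{Atar2012} and \citet{He2013}. That superpositions of \emph{independent} heavy-tailed renewal processes lead to fractional Brownian motion is known; see \citet{TaqquLevy1986} and \citet{GaigalasKaj2003}.

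Section~\ref{sec:model} describes the queue and its fluid equilibria, and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} derives the basic equations and explains the idea. Section~\ref{sec:proof} proves the convergence and Section~\ref{sec:law} analyzes the limit. We conclude in Section~\ref{sec:conclusion}. Three auxiliary lemmas are proved in Appendix~\ref{sec:aux}.

\section{Many-server Queues and Their Fluid Equilibria}
\label{sec:model}

Write $C_x=(x,\infty)$, and $F^c=1-F$ for a distribution function $F$. For a measure $A$ on $\R$ and $t<0$, we read $A(0,t]$ as $-A(t,0]$. The letter $C$ denotes constants that do not depend on $N$, and $N$ is always taken large enough.

The $N$th system has $N$ identical servers, which work first-come-first-served and do not idle while a customer waits. Customer $n\in\mathbb Z$ arrives at time $a_n$, where $a_0\le0<a_1$, with patience time $\tau_n$ and service time $\sigma_n$. The arrivals form a stationary renewal process. The sequences $(\tau_n)$ and $(\sigma_n)$ are i.i.d.\ with distributions $F$ and $G$, and the three inputs are independent. We write $\sigma$ for a generic service time.

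Let $W^N(t)$ be the \emph{virtual waiting time}, that is, the wait of an infinitely patient customer arriving just after $t$. It is right-continuous and nonincreasing between arrivals, and $t+W^N(t)$ is nondecreasing. Customer $n$ is \emph{admitted} if $\tau_n>W^N(a_n-)$, and then starts service at $s_n=a_n+W^N(a_n-)$. Otherwise the customer abandons, and we set $s_n=\infty$.

A \emph{stationary regime} is a realization of these dynamics on the whole time axis with two properties. First, $W^N$ is finite and jointly stationary with the input under time shifts. Second, $\sigma_{n+1}$ is independent of the $\sigma$-field $\mathcal F_n$ generated by all arrival and patience times, by $(\sigma_m)_{m\le n}$ and by $(W^N(a_m-))_{m\le n+1}$.

\begin{assumption}\label{ass}
The interarrival times are distributed as $u/\lambda_N$, where $u>0$ has mean $1$, variance $c_a^2$ and a finite fourth moment. Both $F$ and $G$ are distributions on $(0,\infty)$. The distribution $G$ has finite mean $1/\mu$ and is nonlattice, that is, not concentrated on the multiples of one number. Moreover $\lambda_N/N\to\lambda\ge\mu$, and each system is in a stationary regime.
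\end{assumption}

The results apply to any stationary regime, and uniqueness is not needed. One exists, for instance, if $F$ has a finite mean and $u$ has unbounded support, as for Poisson arrivals. Indeed, the event that $a_m+\tau_m+\sigma_m<a_n$ for all $m<n$ then has positive probability. By ergodicity it occurs for arbitrarily negative $n$, and the regime is built by starting empty at these arrivals.

We describe the state at time $0$ as in \citet{Zhang2013}, by the remaining patience times in the virtual buffer and the remaining service times in the server pool:
\begin{align*}
\fmm R^N(C_x)&=\tfrac1N\#\{n:\ a_n\le0<a_n+W^N(a_n-),\ a_n+\tau_n>x\},&&x\in\R,\\
\fmm Z^N(C_x)&=\tfrac1N\#\{n:\ s_n\le0,\ s_n+\sigma_n>x\},&&x\ge0.
\end{align*}
Let $\rho=\lambda/\mu$ and $G_e(x)=\mu\int_0^xG^c(y)\,dy$. Define
\[
\omega_-=\inf\{w\ge0:\rho F^c(w)\le1\},\qquad \omega_+=\inf\{w\ge0:\rho F^c(w)<1\},
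\]
and put $\Omega=[\omega_-,\omega_+]$ and $d=\omega_+-\omega_-$. The \emph{equilibrium states} are the pairs $(\fmm R_\omega,\fmm Z_\infty)$ with $\omega\in\Omega$, where
\[
\fmm R_\omega(C_x)=\lambda\int_0^\omega F^c(x+s)\,ds,\qquad \fmm Z_\infty(C_x)=G_e^c(x).
\]
For continuous $F$, the set $\Omega$ consists of the solutions of $\rho F^c(\omega)=1$, and these are the states in Theorem~3.2 of \citet{Zhang2013}. We do not use the fluid equations or any earlier convergence theorem for them.

\section{Selection of Equilibrium States}
\label{sec:results}

The first result reduces the state to a single number.

\begin{theorem}\label{thm:collapse}
Under Assumption~\ref{ass},
\[
\dist(W^N(0),\Omega)+\sup_{x\in\R}\big|\fmm R^N(C_x)-\fmm R_{W^N(0)}(C_x)\big|+\sup_{x\ge0}\big|\fmm Z^N(C_x)-\fmm Z_\infty(C_x)\big|\to0
\]
in probability as $N\to\infty$.
\end{theorem}

If $d=0$, this identifies the limit. Our subject is the case $d>0$. Define
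\begin{equation}\label{eq:Phi}
\Phi(t)=2\int_0^t(t-r)G_e^c(r)\,dr,\qquad T_N=\Phi^{-1}(N),\qquad V_N(t)=\frac{\Phi(T_Nt)}N .
\end{equation}
We have $\Phi(t)\le t^2$ and $\Phi(t)/t\uparrow\mu\E\sigma^2\in(0,\infty]$. Hence
\begin{equation}\label{eq:TN}
\sqrt N\le T_N\le CN,\qquad \frac{T_N}{N\mu}\to\chi:=\frac1{\mu^2\E\sigma^2}\in[0,1).
\end{equation}
Put $\kappa=1+\chi(c_a^2-1)/\rho$, which is positive.

Each $V_N'$ is nonnegative, nondecreasing and concave, and $V_N(1)=1$. So $V_N'(t)\le2\max(1,t)$, and every subsequence of $(V_N)$ has a pointwise convergent further subsequence. Any limit $V$ has a nonnegative, nondecreasing, concave derivative on $(0,\infty)$. It satisfies $V(t)\le t$ for $t\le1$ and $V(t)\ge t$ for $t\ge1$. If $\E\sigma^2<\infty$, then $V(t)=t$.

A \emph{reflection} in $\Omega$ of a continuous path $x$ is a continuous $\Omega$-valued path $w$ such that $w-x$ is nondecreasing on intervals where $w<\omega_+$ and nonincreasing on intervals where $w>\omega_-$. There is exactly one for each initial time and initial value \citep{KLRS2007}. Suppose $x$ is defined on $\R$ and has oscillation greater than $d$ on every half-line $(-\infty,t]$. Then reflections started in the remote past coalesce (Lemma~\ref{lem:reflect}), so $x$ has a unique reflection on all of $\R$. We call it $\Gamma(x)$.

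\begin{theorem}\label{thm:process}
Suppose that Assumption~\ref{ass} holds, that $d>0$, and that
\begin{equation}\label{eq:beta}
T_N\Big(\frac{\lambda_N}{N\lambda}-1\Big)\to\beta\in\R .
\end{equation}
Along any subsequence on which $V_N\to V$ pointwise,
\[
\big(W^N(T_Nt)\big)_{t\in\R}\Rightarrow\Gamma(X)
\]
in the Skorohod $J_1$ topology. Here $X$ is the continuous Gaussian process with stationary increments, $\E X(t)=\beta t$ and $\Var X(t)=\kappa V(|t|)$. The law of $\Gamma(X)(0)$ is never a point mass.
\end{theorem}

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{ass} holds, that $d>0$, and that \eqref{eq:beta} holds with $\beta=0$ (for instance, $\lambda_N=N\lambda$).
\begin{enumerate}
\item[(i)] $W^N(0)$ converges in law to the uniform distribution on $\Omega$ if and only if $G$ is in the domain of attraction of the normal law, that is, $x\mapsto\E[\sigma^2;\sigma\le x]$ is slowly varying.
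\item[(ii)] If $G^c$ is regularly varying with index $-\alpha\in(-2,-1)$, then $W^N(0)\Rightarrow W=\Gamma(X)(0)$, where $X$ is standard fractional Brownian motion with Hurst index $(3-\alpha)/2$. As $\varepsilon\downarrow0$,
\[
\PP(W\le\omega_-+\varepsilon)=\PP(W\ge\omega_+-\varepsilon)=\varepsilon^{\frac{\alpha-1}{3-\alpha}+o(1)} .
\]
\item[(iii)] If $G^c$ is regularly varying with index $-1$, then the law of $W^N(0)$ converges to $\frac12(\delta_{\omega_-}+\delta_{\omega_+})$.
\end{enumerate}
\end{theorem}

Whenever $W^N(0)\Rightarrow W$, Theorem~\ref{thm:collapse} shows that the whole state converges in law to the random equilibrium $(\fmm R_W,\fmm Z_\infty)$.

The selection is sensitive to the load. Suppose $G$ has a finite squared coefficient of variation $c_s^2$, and $\lambda_N=N\lambda+\theta$ for a constant $\theta$. Then $\Gamma(X)$ is a stationary reflected Brownian motion with drift. The limiting density of $W^N(0)$ on $\Omega$ is proportional to
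\[
e^{2\beta w/\kappa}=\exp\Big(\frac{2\theta w}{\rho(1+c_s^2)+c_a^2-1}\Big).
\]

\section{Preliminary Analysis}
\label{sec:prelim}

We drop the superscript $N$ where no confusion can arise. Let $A$ be the counting measure of the service starts. Let $\Lambda_w$ count the arrivals with patience greater than $w$, and let $\Lambda_{\rm ad}$ count the arrivals of admitted customers. Denote by $I(t)$ the number of idle servers, and set
\[
q(t)=\frac{\#\{n:a_n\le t<s_n<\infty\}}{N\mu}.
\]
If $I(t)>0$, then $q(t)=W(t)=0$. Flow balance and the service order give
\begin{gather}
N\mu\,(q(t)-q(s))=\Lambda_{\rm ad}(s,t]-A(s,t],\label{eq:flow}\\
A(t,t+W(t))\le N\mu\,q(t)\le A(t,t+W(t)].\label{eq:qW}
\end{gather}

For a bounded function $\varphi(s,y)$, define
\[
S(\varphi)=\sum_{n:\,s_n<\infty}\Big(\varphi(s_n,\sigma_n)-\int\varphi(s_n,y)\,G(dy)\Big).
\]
In all our uses $\int\E|\varphi(s,\sigma)|\,ds<\infty$, so the sum converges absolutely. Since $s_n$ is $\mathcal F_{n-1}$-measurable, its terms are martingale differences. Their total conditional variance is
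\begin{equation}\label{eq:bracket}
\langle S(\varphi)\rangle=\int\Var\varphi(s,\sigma)\,A(ds).
\end{equation}
Let $\xi(t)$ be the sum for $\varphi(s,y)=1\{s\le t<s+y\}$. Counting busy servers gives the key equation
\begin{equation}\label{eq:key}
N-I(t)=\int_{(-\infty,t]}G^c(t-s)\,A(ds)+\xi(t).
\end{equation}
Taking expectations shows that $A$ has intensity at most $N\mu$. Introduce
\[
B(t)=\frac{A(0,t]}{N\mu}-t,\qquad Y(t)=\frac1N\int_0^tI(s)\,ds,\qquad M(t)=\frac1N\int_0^t\xi(s)\,ds,
\]
and the \emph{memory term} $e=-B-Y-M$. All four have stationary increments. Put $B_r(t)=B(t-r)-B(-r)$, a process with the same law as $B$. Integrating \eqref{eq:key} over $(0,t]$ gives $-Y-M=\int B_r\,G_e(dr)$. Therefore
\begin{equation}\label{eq:e}
e(t)=\int_0^\infty\big(B_r(t)-B(t)\big)\,G_e(dr).
\end{equation}

Now let $d>0$. Put $\Lambda_*=\Lambda_{\omega_-}$, which has rate $\lambda_N/\rho$, and define
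\[
X^N(t)=\frac{\Lambda_*(0,t]}{N\mu}-t+M(t),\qquad U(t)=Y(t)+\frac{\Lambda_{\rm ad}(0,t]-\Lambda_*(0,t]}{N\mu}.
\]
Then \eqref{eq:flow} becomes
\begin{equation}\label{eq:main}
q(t)=q(0)+X^N(t)+e(t)+U(t).
\end{equation}
Almost surely no patience time lies in $(\omega_-,\omega_+)$. While $W<\omega_+$, every customer counted by $\Lambda_*$ is therefore admitted. While $W>\omega_-$, only such customers are admitted and no server is idle. Hence
\begin{equation}\label{eq:push}
\begin{aligned}
&U\text{ and }U-Y\text{ are nondecreasing on $[s,t]$ if $W<\omega_+$ on $(s,t)$},\\
&U\text{ and }U-Y\text{ are nonincreasing on $[s,t]$ if $W>\omega_-$ on $(s,t)$}.
\end{aligned}
\end{equation}

\paragraph{Intuition.}
If customers enter service at a rate close to $N\mu$, then $q\approx W$ by \eqref{eq:qW}. Equations \eqref{eq:main} and \eqref{eq:push} then say that $W$ is approximately a reflection of $X^N+e$. Inside $\Omega$ there is no restoring force, so the small noise $X^N$ accumulates. Its variance at time $t$ is of order $\Phi(t)/N$, which explains the scale $T_N$. The main task is to discard $e$, which depends on the whole past and hence on the reflection itself.

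\section{Proof of the Convergence}
\label{sec:proof}

Assumption~\ref{ass} is in force throughout. We first show that the flow into service is locally uniform, with an error probability small enough for a union bound over times of order $T_N$.

\begin{proposition}\label{prop:linear}
For all $\varepsilon,L>0$,
\[
\PP\Big(\sup_{-L\le s\le t\le L}|A(s,t]-N\mu(t-s)|>\varepsilon N\Big)=O(N^{-2}).
\]
\end{proposition}

\begin{proof}
Let $\eta_j=(A(j,j+1]-C_0N)^+$ be as in Lemma~\ref{lem:moments}. For an integer $k\ge1$, call a sample path \emph{$k$-regular} if each of
\[
\int_{-k}^k|\xi(t)|\,dt,\qquad \sup_{-k\le s\le t\le k}|\Lambda_0(s,t]-N\lambda(t-s)|,\qquad \sum_{j\le k}G^c(-k-j-1)\,\eta_j
\]
is at most $N/k$. The weights in the last sum are summable, and equal $1$ for $j\ge-k-1$. By Lemma~\ref{lem:moments} and the inequalities of Minkowski and Markov, $k$-regularity fails with probability $O(N^{-2})$ for each fixed $k$.

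Consider sequences of $k$-regular paths along which $k,N\to\infty$. The measures $A/N$ are vaguely relatively compact along any such sequence. Let $\mathcal A$ be the set of all their limit points. It suffices to prove that the only element of $\mathcal A$ is $\mu\Leb$. Indeed, there is then a fixed $k$ such that for large $N$ no $k$-regular path belongs to the event in the statement.

Every $\nu\in\mathcal A$ satisfies $\nu[t,t+1]\le3C_0$ for all $t$. The set $\mathcal A$ is closed by a diagonal argument, hence compact. It is invariant under integer translations, because translating a $k$-regular path by $j$ gives a $(k-|j|)$-regular path.

\paragraph{Properties of the limits.}
For $\nu\in\mathcal A$, let $z(t)=\int_{(-\infty,t]}G^c(t-s)\,\nu(ds)$. This function is right-continuous with left limits. For all but countably many $t$, the integrand is continuous $\nu$-almost everywhere. At these $t$ the integral in \eqref{eq:key}, divided by $N$, converges to $z(t)$; the remote past is controlled by the third regularity condition. By the first condition, $\xi/N\to0$ almost everywhere along a subsequence. So $1-I(t)/N\to z(t)$ for almost every $t$, and $z\le1$ everywhere. We claim that
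\begin{equation}\label{eq:nonidle}
z(t-)<1\quad\Longrightarrow\quad\nu=\lambda\Leb\text{ on $(r,t)$ for some $r<t$.}
\end{equation}
To see this, choose a convergence point $r<t$ with $z(r)+\nu[r,t)<1$, and let $t'\in(r,t)$. On $[r,t']$ the number of busy servers is at most $N-I(r)+A(r,t']$, which is eventually less than $N$. Then $A=\Lambda_0$ on $(r,t']$, and \eqref{eq:nonidle} follows. Finally, writing $z(t)=\int\nu(t-y,t]\,G(dy)$ gives, for $s<t$,
\begin{equation}\label{eq:balance}
z(t-)-z(s)=\nu(s,t)-\int\nu(s-y,t-y)\,G(dy).
\end{equation}

\paragraph{A maximum principle.}
Fix $m\in(0,\mu)$ and suppose that
\[
\sup\{m(t-s)-\nu(s,t):\ \nu\in\mathcal A,\ 0\le t-s\le1\}>0 .
\]
The mass of an open interval is lower semicontinuous in $(\nu,s,t)$, and we may restrict $t$ to $[0,1]$. So the supremum is attained. At any maximizer $(\nu,s,t)$ we have $z(t-)=1$. Otherwise \eqref{eq:nonidle} and $\lambda>m$ would allow us to increase the value by decreasing $t$.

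By \eqref{eq:balance}, $\nu(s,t)$ is then at least the $G$-average of $\nu(s-y,t-y)$. By maximality it is at most each of these numbers. So $(\nu,s-y,t-y)$ is a maximizer for $G$-almost every $y$, and by semicontinuity for every $y$ in the support of $G$. By induction this holds for all $y$ in the additive semigroup $\Sigma$ generated by the support. As $G$ is nonlattice, $\dist(x,\Sigma)\to0$ when $x\to\infty$ \citep[V.4a]{Feller1971}.

Let $\tilde\nu$ be a limit point of the translates of $\nu$ to the right by integers $j\to\infty$, with associated function $\tilde z$. Put $h=t-s>0$. For each $r\in\R$, choose $y_j\in\Sigma$ with $t-y_j+j\to r$. Passing to the limit along the corresponding maximizers gives $\tilde\nu(r-h,r)\le mh$ for all $r$, and $\tilde z(r)=1$ for all but countably many $r$. Integrating the inequality in $r$ shows that $\tilde\nu[x,x+K]\le m(K+h)$ for all $x$ and $K>0$. Hence
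\[
K=\int_0^K\tilde z(r)\,dr=\int_0^\infty G^c(x)\,\tilde\nu[-x,K-x]\,dx\le\frac m\mu(K+h),
\]
which is false for large $K$. So the supremum is zero for every $m<\mu$, and each $\nu\in\mathcal A$ dominates $\mu\Leb$. The measure $\mu\Leb$ already contributes $1$ to $z(t)$ for every $t$. Since $z\le1$, we conclude that $\nu=\mu\Leb$.
\end{proof}

Let $\bar\omega=\omega_++1$, and fix $\delta,K,L>0$ and $w\ge0$. Combine Proposition~\ref{prop:linear}, Lemma~\ref{lem:moments} and \eqref{eq:qW} with a union bound over $O(N)$ translates. With probability $1-O(1/N)$, for all $|t|\le KT_N$ and $0\le h\le L$,
\begin{equation}\label{eq:good}
\begin{gathered}
|B(t+h)-B(t)|<\delta,\qquad \Big|\frac{\Lambda_w(t,t+h]}{N\mu}-\rho F^c(w)h\Big|<\delta,\\
|q(t)\wedge\bar\omega-W(t)\wedge\bar\omega|<\delta .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:confine}
For every $K$, the suprema over $|t|\le KT_N$ of $\dist(W(t),\Omega)$, of $|W(t)-q(t)|$ and of $|W(t)-W(t-)|$ tend to $0$ in probability.
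\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$. Put $c=1-\rho F^c(\omega_++\varepsilon)>0$ and $x=\omega_++3\varepsilon$. Let $\mathcal G$ be the event \eqref{eq:good} with $w=\omega_++\varepsilon$, $L=1$ and $\delta=(\varepsilon\wedge c)/8$. On $\mathcal G$, only customers counted by $\Lambda_w$ are admitted while $q>\omega_++2\varepsilon$. Upward jumps of $q$ have size at most $1/(N\mu)$. Apply \eqref{eq:flow} from the last time in $[t,t+h]$ at which $q\le\omega_++2\varepsilon$, or from $t$ if there is none. This gives, on $\mathcal G$,
\begin{equation}\label{eq:drift}
q(t+h)\le\max\{x,\ q(t)-ch+2\delta\},\qquad 0\le h\le1,
\end{equation}
as long as $[t,t+h]$ lies in the window.

Let $y=(q-x)^+$. By \eqref{eq:flow} and Lemma~\ref{lem:moments}, $y(1)-y(0)$ is bounded in $L^2$ uniformly in $N$. Its mean is zero, because $y(0)$ and $y(1)$ have the same law (truncate both and use dominated convergence). On $\mathcal G$ it is at most $-\min\{y(0),c/2\}$. Therefore
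\[
\E[\min\{y(0),c/2\};\mathcal G]\le\E[|y(1)-y(0)|;\mathcal G^c]\to0 .
\]
By stationarity, $y(-KT_N)\to0$ in probability. Iterating \eqref{eq:drift} shows that $q\le\omega_++4\varepsilon$ throughout the window, with probability tending to one.

The bound $q\ge\omega_--4\varepsilon$ is trivial if $\omega_-\le4\varepsilon$. Otherwise it follows by the symmetric argument. That argument uses $w=\omega_--\varepsilon$, the upward drift $\rho F^c(w)-1>0$, and the fact that downward jumps of $q$ are at most $\delta$ under \eqref{eq:good}. The three assertions now follow from the last inequality in \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The first term is covered by Proposition~\ref{prop:confine}. Next, we claim that $\sup_{|t|\le\bar\omega}|W(t)-W(0)|\to0$ in probability. For $d=0$ this is again Proposition~\ref{prop:confine}. For $d>0$, write
\[
q(t)-q(0)=\frac{\Lambda_*(0,t]-A(0,t]}{N\mu}+(U-Y)(t).
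\]
The first term on the right tends to zero locally uniformly, by \eqref{eq:good}. The claim follows from \eqref{eq:push}, Proposition~\ref{prop:confine} and Lemma~\ref{lem:reflect}(a) with $x\equiv0$.

Since $t+W(t)$ is nondecreasing, the virtual buffer therefore consists of the arrivals in an interval with endpoints $-W(0)+o_{\PP}(1)$ and $0$. By the law of large numbers,
\[
\tfrac1N\#\{n:-w<a_n\le0,\ a_n+\tau_n>x\}\to\fmm R_w(C_x)
\]
in probability. By monotonicity and continuity of the limit, this holds uniformly in $w\in[0,\bar\omega]$ and $x\in\R$. This takes care of the second term.

Finally, $\fmm Z^N(C_x)$ differs from $N^{-1}\int_{(-\infty,0]}G^c(x-s)A(ds)$ by a martingale sum, whose variance is at most $1/N$ by \eqref{eq:bracket}. The integral converges to $G_e^c(x)$ by Proposition~\ref{prop:linear}, since the part with $s<-L$ has mean at most $G_e^c(L)$. Uniformity in $x$ follows as before.
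\end{proof}

We turn to the memory term. For a function $f$ on $[0,T_N]$ and $c\ge0$, define the \emph{truncated variation}
\[
\TV_c(f)=\sup\sum_i\big(|f(t_i')-f(t_i)|-c\big)^+,
\]
where the supremum is over finite families of non-overlapping intervals $[t_i,t_i']\subset[0,T_N]$. It is nonincreasing in $c$ and vanishes if $\sup|f|\le c/2$. Also,
\begin{equation}\label{eq:TV}
\TV_{c+c'}(f+g)\le\TV_c(f)+\TV_{c'}(g),\qquad \sup|f-f(0)|\le c+\TV_c(f).
\end{equation}

\begin{proposition}\label{prop:memory}
If $d>0$ and \eqref{eq:beta} holds, then $\sup_{|t|\le KT_N}|e(t)|\to0$ in probability for every $K$.
\end{proposition}

\begin{proof}
The main step is to show that $b_N=\E\TV_3(B)$ is bounded in $N$. It is finite, because
\begin{equation}\label{eq:crude}
\TV_3(B)\le T_N+\frac{A(0,T_N]}{N\mu}\le CT_N+\frac1{N\mu}\sum_{0\le j\le T_N}\eta_j .
\end{equation}
Split \eqref{eq:e} as $e=e_1+e_2$, according to whether $r\le R$ or $r>R$, and let $\varepsilon=G_e^c(R)$. The integral form of \eqref{eq:TV} and stationarity give
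\begin{equation}\label{eq:e2}
\E\TV_{6\varepsilon}(e_2)\le\int_R^\infty\E\big[\TV_3(B_r)+\TV_3(B)\big]\,G_e(dr)=2\varepsilon b_N .
\end{equation}
For $e_1$ we use $|B_r(t)-B(t)|\le|B(t-r)-B(t)|+|B(-r)|$, which is small for $r\le R$ under \eqref{eq:good}.

Put $\gamma=\min(1,d/4)$ and $D=X^N+e$. Let $\mathcal G$ be the event that $|e_1|\le\gamma/6$ and $|q\wedge\bar\omega-W\wedge\bar\omega|<\gamma$ on $[0,T_N]$. For fixed $R$, we have $\PP(\mathcal G^c)=O(1/N)$. On $\mathcal G$, the inequality $q\le\omega_+-\gamma$ implies $W<\omega_+$, and $q\ge\omega_-+\gamma$ implies $W>\omega_-$.

We bound the idleness on $\mathcal G$. Define successive \emph{visits} in $[0,T_N]$: a visit begins when $q=0$, and ends when $q$ next exceeds $\omega_+-\gamma$, or at $T_N$. Let $n$ be their number. The process $Y$ increases only during visits. If $t$ is inside a visit that began at $s$, then \eqref{eq:main} and \eqref{eq:push} give
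\[
Y(t)-Y(s)\le U(t)-U(s)\le\omega_++|D(t)-D(s)| .
\]
Hence $Y(T_N)\le n(\omega_++\gamma)+\TV_\gamma(D)$. Each visit, except possibly the last, contains an upcrossing of $[\omega_-+\gamma,\omega_+-\gamma]$ by $q$. During this upcrossing $U$ is constant, so $D$ rises by at least $d-2\gamma-1/(N\mu)\ge3\gamma/2$. Thus $(n-1)\gamma/2\le\TV_\gamma(D)$, and
\[
Y(T_N)\le C_1\big(1+\TV_\gamma(D)\big)\quad\text{on }\mathcal G,
\]
where $C_1$ depends only on $\Omega$.

Choose $R$ so large that $6\varepsilon\le\gamma/3$ and $2(C_1+1)\varepsilon\le1/2$. Apply \eqref{eq:TV} to $B=-Y-M-e_1-e_2$ and to $D=X^N+e_1+e_2$. On $\mathcal G$ we obtain
\[
\TV_3(B)\le C_1+C_1\TV_{\gamma/3}(X^N)+\TV_1(M)+(C_1+1)\TV_{6\varepsilon}(e_2).
\]
By \eqref{eq:crude}, \eqref{eq:TN} and Lemma~\ref{lem:moments}, $\E[\TV_3(B);\mathcal G^c]\le CT_N/N\le C$. Taking expectations and using Lemma~\ref{lem:chain} and \eqref{eq:e2} gives $b_N\le C+b_N/2$. So $b_N$ is bounded.

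It follows from \eqref{eq:TV} that $\E\sup_{[0,T_N]}|B|\le C$. Now let $R$ be arbitrary. Then $\E\sup_{[0,T_N]}|e_2|\le2CG_e^c(R)$, while $\sup_{[0,T_N]}|e_1|\to0$ in probability. Letting $R\to\infty$ proves the assertion on $[0,T_N]$. It extends to $[-KT_N,KT_N]$ by stationarity of the increments.
\end{proof}

\begin{proposition}\label{prop:clt}
Under the hypotheses of Theorem~\ref{thm:process}, and along its subsequence, $X^N(T_N\,\cdot)\Rightarrow X$.
\end{proposition}

\begin{proof}
Tightness is part of Lemma~\ref{lem:chain}. To identify the finite-dimensional laws, let $f$ be a step function with compact support and put $f_N(r)=f(r/T_N)$. Then
\[
\int f_N\,dM=S(\varphi_N),\qquad \varphi_N(s,y)=\frac1N\int_s^{s+y}f_N(r)\,dr .
\]
Let $g_N(s)=\Var\varphi_N(s,\sigma)$. By Fubini's theorem,
\[
N\mu\int g_N=\frac1N\iint f_N(r)f_N(r')G_e^c(|r-r'|)\,dr\,dr'-\frac1{N\mu}\int\Big(\int f_N(s+r)\,G_e(dr)\Big)^2ds .
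\]
The first term is the variance of the integral of $f$ against a process with stationary increments and variance function $V_N$. It is a fixed linear combination of values of $V_N$, so it converges to the corresponding quantity $v(f)$ for $V$. The second term converges to $\chi\|f\|_2^2$, by \eqref{eq:TN} and continuity of translation in $L^2$. In particular $\|g_N\|_1=O(1/N)$.

We have $|\partial_s\varphi_N|\le C/N$ and $\int\E|\varphi_N(s,\sigma)|\,ds\le CT_N/N$. Hence $\|g_N'\|_1\le CT_N/N^2=O(1/N)$. Integration by parts on each unit interval gives
\[
\E\Big|\langle S(\varphi_N)\rangle-N\mu\int g_N\Big|\le\big(\|g_N\|_1+2\|g_N'\|_1\big)\,\E\sup_{0\le h\le1}|A(0,h]-N\mu h| .
\]
The last expectation is $o(N)$, by Proposition~\ref{prop:linear} and Lemma~\ref{lem:moments}. So $\langle S(\varphi_N)\rangle\to v(f)-\chi\|f\|_2^2$ in probability.

We check the Lindeberg condition. If $\E\sigma^2=\infty$, the martingale differences are bounded by $CT_N/N\to0$. If $\E\sigma^2<\infty$, they are bounded by $C(\sigma_n+1)/N$, and $\int\varphi_N(s,y)^2ds\le Cy^2T_N/N^2$ by Young's inequality. As $A$ has intensity at most $N\mu$, the expected Lindeberg sum at level $\varepsilon$ is at most $C\,\E[\sigma^2+1;\,C(\sigma+1)>\varepsilon N]$, which tends to zero.

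By the martingale central limit theorem \citep[Corollary~3.1]{HallHeyde1980}, $S(\varphi_N)$ is asymptotically centered normal with variance $v(f)-\chi\|f\|_2^2$. (The sum may be truncated to finitely many terms with vanishing $L^2$ error.) The arrival and patience times are measurable with respect to every $\mathcal F_n$. So the hypotheses of that theorem persist if $\PP$ is reweighted by uniformly bounded densities depending only on these times. It follows that $S(\varphi_N)$ is asymptotically independent of $\Lambda_*$.

The process $\Lambda_*$ is renewal, with rate $\lambda_N/\rho$ and squared coefficient of variation $1+(c_a^2-1)/\rho$. By \eqref{eq:TN} and \eqref{eq:beta}, $(X^N-M)(T_N\,\cdot)$ converges to a Brownian motion with drift $\beta$ and variance parameter $\chi(1+(c_a^2-1)/\rho)$, which may be zero. Altogether, $\int f_N\,dX^N$ is asymptotically normal with mean $\beta\int f$ and variance $v(f)+(\kappa-1)\|f\|_2^2$. This variance equals $\kappa v(f)$, because either $\kappa=1$ or $V(t)=t$.
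\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Since $V(t)\to\infty$, the process $X$ almost surely has oscillation greater than $d$ on every left half-line. So $\Gamma(X)$ is well defined, and it is stationary.

Fix $K$. The jumps of $X^N$ have size $1/(N\mu)$, so $X^N(T_N\,\cdot)$ is uniformly within $1/(N\mu)$ of a continuous process $\tilde X^N$. Apply Lemma~\ref{lem:reflect}(a), using \eqref{eq:main}, \eqref{eq:push} and Propositions~\ref{prop:confine} and~\ref{prop:memory}. It shows that on $[-K,K]$, the process $W(T_N\,\cdot)$ is within $o_\PP(1)$ of a reflection of $\tilde X^N$.

That reflection lies between the two reflections of $\tilde X^N$ started from $\omega_-$ and $\omega_+$ at time $-K$. By Proposition~\ref{prop:clt} and continuity of the reflection map, these two converge jointly in law to the corresponding reflections of $X$. For fixed $K_0$, the latter both equal $\Gamma(X)$ on $[-K_0,K_0]$ with probability tending to one as $K\to\infty$, by Lemma~\ref{lem:reflect}(c). This proves the convergence.

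If $\Gamma(X)(0)$ were constant, then $\Gamma(X)$ would be a constant path. The increment $X(1)$ would then have a fixed sign or vanish, which is impossible for a nondegenerate normal variable.
\end{proof}

\section{Analysis of the Limit}
\label{sec:law}

We now show that, among the possible limits, only Brownian motion produces the uniform law.

\begin{proposition}\label{prop:uniform}
Let $V$ be a pointwise limit point of $(V_N)$. Let $X$ be the centered continuous Gaussian process with stationary increments and variance function $V$. If $\Gamma(X)(0)$ is uniform on $\Omega$, then $V(t)=t$.
\end{proposition}

\begin{proof}
Translate so that $\Omega=[0,d]$, and put $w=\Gamma(X)$. If $V(t)=t^2$, then $X$ is a line with a normal slope and $w(0)\in\{0,d\}$. So this case does not occur. Let
\[
S=\inf\{s\ge0:w(-s)\in\{0,d\}\}
\]
be the time since the last visit to the boundary. Almost surely $0<S<\infty$.

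\paragraph{Integration by parts.}
Fix $a<b$. Let $\zeta=X(b)-X(a)$ and
\[
k(t)=\Cov(X(t),\zeta)=\tfrac12\big(V(|t-a|)-V(|t-b|)\big)+\text{const}.
\]
The function $k$ is nondecreasing, since $V(|\cdot|)$ is convex. Its derivative has a finite limit at $-\infty$, since $V'$ is concave. We claim that for every Lipschitz, piecewise $C^1$ function $f$,
\begin{equation}\label{eq:ibp}
\E[f(w(0))\,\zeta]=\E\big[f'(w(0))\,(k(0)-k(-S))\big].
\end{equation}

We first check that, almost surely, $w^\theta=\Gamma(X+\theta k)$ is defined for all $\theta\in\R$. The second difference $X(t)-2X(t-h)+X(t-2h)$ has variance
\[
4V(h)-V(2h)=2\int_0^h\big(2V'(s)-V'(2s)\big)\,ds .
\]
By concavity the integrand is nonnegative and nondecreasing. It vanishes identically only if $V(t)=t^2$. So the variance tends to infinity with $h$. By stationarity and Fatou's lemma, almost surely there is an $h$ for which the second difference exceeds $2d+1$ in absolute value at infinitely many negative integers $t$. The second differences of $k$ at lag $h$ tend to zero at $-\infty$. Hence every $X+\theta k$ has oscillation greater than $d$ on every left half-line.

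By Lemma~\ref{lem:reflect}, $\theta\mapsto w^\theta$ is nondecreasing and locally Lipschitz, uniformly on compact time intervals. Suppose $w(-S)=0$. For small $|\theta|$ we have $w^\theta<d$ on $[-S,0]$, and therefore
\[
w^\theta(0)\ge X(0)-X(-S)+\theta(k(0)-k(-S))=w(0)+\theta(k(0)-k(-S)).
\]
If $w(-S)=d$, the inequality between the outer terms is reversed. In both cases equality holds at $\theta=0$. So the derivative of $w^\theta(0)$ at $\theta=0$ is $k(0)-k(-S)$ whenever it exists.

Now write $X=X^\perp+\zeta k/\Var\zeta$, with $X^\perp$ independent of $\zeta$. Given $X^\perp$, the variable $w(0)$ is a bounded, monotone, locally Lipschitz function of $\zeta$. One-dimensional Gaussian integration by parts gives \eqref{eq:ibp}. The case $f(x)=x$ shows that $k(0)-k(-S)$ is integrable.

\paragraph{Near the boundary.}
Take $(a,b)=(-\delta,0)$. Concavity gives $V'(r)\ge(r/S)V'(S)$ for $r\le S$. So on $\{S\ge\delta\}$,
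\[
k(0)-k(-S)\ge\tfrac12\big(V(S)-V(S-\delta)\big)\ge\tfrac\delta4V'(S).
\]
In particular $\E V'(S)<\infty$. Apply \eqref{eq:ibp} with $f(x)=-(\varepsilon-x)^+$. The left side is at most $\varepsilon\,\E[|\zeta|;w(0)<\varepsilon]=o(\varepsilon)$. Separating the cases $S<\delta$ and $S\ge\delta$, we obtain
\begin{equation}\label{eq:edge}
\E[V'(S);\,w(0)<\varepsilon]\le V'(\delta)\,\frac\varepsilon d+o(\varepsilon)\qquad(\varepsilon\downarrow0).
\end{equation}

\paragraph{In the interior.}
Let $f\in C_c^\infty(0,d)$ have primitive $\Psi$, and let $o_h$ be the oscillation of $X$ on $[0,h]$. The oscillation of $w$ there is at most $o_h$, since $w$ follows $X$ between visits to the boundary. The trapezoid rule gives
\[
\Psi(w(h))-\Psi(w(0))=\tfrac12\big(f(w(0))+f(w(h))\big)\big(X(h)-X(0)\big)+O(o_h^3).
\]
Indeed, suppose $o_h$ is less than the distance from the support of $f$ to the boundary. Then either both values of $f$ vanish, or $w$ and $X$ have the same increment. For larger $o_h$ the estimate is trivial.

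Since $V(t)\le t$ for $t\le1$, we have $\E o_h^3=O(h^{3/2})$. Taking expectations and using stationarity yields
\[
\E\big[f(w(0))\,(X(h)-X(-h))\big]=O(h^{3/2}).
\]
For $(a,b)=(-h,h)$ we have $k(0)-k(-S)=\frac12(V(S+h)-V(|S-h|))$. Divided by $h$, this tends to $V'(S)$ as $h\downarrow0$, and it is at most $V'(S)+V'(1)$ for $h\le1$. So \eqref{eq:ibp} gives $\E[f'(w(0))V'(S)]=0$ for every such $f$. Therefore the measure $\E[V'(S);w(0)\in dx]$ has the constant density $\E V'(S)/d$.

Comparing with \eqref{eq:edge} and letting $\delta\downarrow0$, we find $\E V'(S)\le V'(0+)$. Since $S>0$ and $V'$ is nondecreasing, $V'$ is constant on an initial interval. Being concave and nondecreasing, it is constant everywhere. Thus $V(t)=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) Driftless reflected Brownian motion has the uniform stationary law, and $\kappa=1$ whenever $V$ is not linear. By Theorem~\ref{thm:process} and Proposition~\ref{prop:uniform}, $W^N(0)$ therefore has a uniform limit if and only if $V_N(t)\to t$ for all $t$.

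If $V_N(t)\to t$, then $V_N'\to1$ on $(0,\infty)$ by convexity, so $\Phi'(T_Nt)/\Phi'(T_N)\to1$. As $\Phi'$ is monotone and $1\le T_{N+1}/T_N\le1+1/N$, the function $\Phi'$ is slowly varying. The converse follows from Karamata's theorem. It remains to compare $\Phi'$ with $\ell(x)=\E[\sigma^2;\sigma\le x]$. We have
\[
\Phi'(x)=\mu\ell(x)+\mu\E[2x\sigma-x^2;\sigma>x],
\]
and the last expectation lies between $0$ and $2x\E[\sigma;\sigma>x]$. If $\ell$ is slowly varying, then $x\E[\sigma;\sigma>x]=o(\ell(x))$ \citep[VIII.9]{Feller1971}. If $\Phi'$ is slowly varying, then
\[
\mu x\,\E[\sigma;\sigma>x]\le2xG_e^c(x/2)\le4\big(\Phi'(x/2)-\Phi'(x/4)\big)=o(\Phi'(x)).
\]
In either case $\Phi'\sim\mu\ell$, which proves (i).

(ii) and (iii). In both cases $\E\sigma^2=\infty$, so $\kappa=1$. By Karamata's theorem, $\Phi$ is regularly varying with index $3-\alpha$, where $\alpha=1$ in (iii). So $V_N(t)\to t^{3-\alpha}$. For $\alpha=1$, $X$ is a line with a standard normal slope, and $\Gamma(X)$ equals $\omega_+$ or $\omega_-$ according to the sign of the slope. For $\alpha\in(1,2)$, $X$ is fractional Brownian motion with index $H=(3-\alpha)/2$.

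It remains to find the boundary exponent. The two probabilities agree because $X$ and $-X$ have the same law. Put $y=\Gamma(X)(0)-\omega_-$ and $\hat X(s)=X(0)-X(-s)$, which is again a fractional Brownian motion. Going back to the last visit to $\omega_+$, we have $y\ge\hat X(s)$ along the way and $y\ge d+\hat X(s)$ at the visit. Going back to the last visit to $\omega_-$, we have $y\le d+\hat X(s)$ along the way and $y\le\hat X(s)$ at the visit. Hence, for $\varepsilon<d$ and all $T,T'>0$,
\[
\PP\Big(\sup_{[0,T]}\hat X\le\varepsilon\Big)-\PP\Big(\sup_{[0,T]}|\hat X|\le d\Big)\le\PP(y\le\varepsilon)\le\PP\Big(\sup_{[0,T']}\hat X\le\varepsilon\Big)+\PP\Big(\inf_{[0,T']}\hat X\le\varepsilon-d\Big).
\]
As $x\downarrow0$, \citet{Molchan1999} proved that $\PP(\sup_{[0,1]}\hat X\le x)=x^{(1-H)/H+o(1)}$. Also, $\PP(\sup_{[0,1]}|\hat X|\le x)\le\exp(-cx^{-1/H})$ for some $c>0$ and small $x$ \citep{MonradRootzen1995}. Take $T=\varepsilon^{-\delta}$ and $T'=\varepsilon^{\delta}$ with $\delta\in(0,1)$. By self-similarity, the small-ball bound and the Gaussian tail of the infimum, the second term on each side is smaller than any power of $\varepsilon$. Letting $\delta\downarrow0$ gives the exponent $(1-H)/H=(\alpha-1)/(3-\alpha)$. This link between exit probabilities and persistence was proposed by \citet{MRZ2010}.
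\end{proof}

\section{Conclusion}
\label{sec:conclusion}

When the fluid equilibria form an interval, the stationary queue moves through them on the time scale $T_N$, and its first-order behavior is decided by fluctuations that the fluid model omits. Under Assumption~\ref{ass} and the load condition \eqref{eq:beta}, these fluctuations are Gaussian, however heavy the service tail. Without drift, the selected equilibrium is uniform exactly when the service distribution is attracted to the normal law. We have not obtained rates of convergence. The proof of Proposition~\ref{prop:linear} also does not cover lattice service times, for which the fluid model can have periodic solutions \citep{LiuWhitt2011}.

\appendix
\section{Auxiliary Lemmas}
\label{sec:aux}

\paragraph{Moment bounds.}
The following estimates need no moment of $G$ beyond its mean.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass}, the following hold.
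\begin{enumerate}
\item[(a)] There is a constant $C_0$ such that $\eta_j=(A(j,j+1]-C_0N)^+$ satisfies $\E\eta_j\le C$ and $\E\eta_j^4\le CN^2$.
\item[(b)] $\E\xi(t)^4\le CN^2$, and $\E M(h)^4\le C(h/T_N)^2$ for $0\le h\le T_N$.
\item[(c)] For fixed $w$, $\E|\Lambda_w(0,h]-\lambda_NF^c(w)h|^4\le C(1+Nh)^2$ for all $h\ge0$. For fixed $\delta$ and $L$,
\[
\PP\Big(\sup_{0\le h\le L}|\Lambda_w(0,h]-N\lambda F^c(w)h|>\delta N\Big)=O(N^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\delta\le1$ with $G^c(\delta)>0$. By stationarity and monotonicity, $t+W(t)\to-\infty$ as $t\to-\infty$. So there is a first $n$ with $a_n+W(a_n-)>0$. The admitted customers from that index on are selected predictably with respect to $(\mathcal F_n)$, so their service times are i.i.d.\ with law $G$. At most $N$ of those who start in $(0,\delta]$ can have a service time above $\delta$. Hence $A(0,\delta]$ is at most a sum $J$ of $N+1$ i.i.d.\ geometric variables. The quantity $(J-\E J-N)^+$ is at most $|J-\E J|$ and at most $(J-\E J)^2/N$. So its fourth moment is $O(N^2)$ and its mean is $O(1)$. Covering a unit interval by $\lceil1/\delta\rceil$ such intervals proves (a).

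(b) By (a), \eqref{eq:bracket} and Minkowski's inequality,
\begin{equation}\label{eq:L2}
\|\langle S(\varphi)\rangle\|_{L^2}\le CN\sum_{j\in\mathbb Z}\ \sup_{j<s\le j+1}\E\varphi(s,\sigma)^2 .
\end{equation}
Burkholder's inequality \citep[Theorem~2.11]{HallHeyde1980} gives $\E S(\varphi)^4\le C(\E\langle S(\varphi)\rangle^2+\|\varphi\|_\infty^4)$. For $\xi(0)$, the sum in \eqref{eq:L2} is $\sum_{j\ge0}G^c(j)<\infty$. This proves the first bound. For $h\le1$ it implies $\E M(h)^4\le Ch^4/N^2$, which suffices by \eqref{eq:TN}.

For $h\ge1$, we have $NM(h)=S(\varphi)$, where $\varphi(s,y)\le h$ is the length of $[s,s+y)\cap[0,h]$. The function $s\mapsto\E\varphi(s,\sigma)^2$ increases up to $s=0$ and then decreases. Its maximum is at most $h/\mu$ and its integral is $\Phi(h)/\mu$. So the sum in \eqref{eq:L2} is at most $C\Phi(h)$, and
\[
\E M(h)^4\le C\big((\Phi(h)/N)^2+(h/N)^4\big).
\]
For $h\le T_N$, convexity gives $\Phi(h)/N\le h/T_N$, and \eqref{eq:TN} gives $h/N\le Ch/T_N$.

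(c) If $F^c(w)>0$, then $\Lambda_w$ is a fixed stationary renewal process with a finite fourth moment, run at speed $\lambda_N$. The first bound is the standard moment estimate for renewal counts \citep[Chapter~3]{Gut2009}. The stationary delay has a finite third moment, so it contributes only $O(1+Nh)$. The second bound follows from Markov's inequality on a fixed finite grid and monotonicity.
\end{proof}

\paragraph{Truncated variation of the noise.}
The next lemma turns the moment bounds into path estimates.

\begin{lemma}\label{lem:chain}
Suppose that Assumption~\ref{ass} and \eqref{eq:beta} hold and that $d>0$. For each $c>0$, the expectations $\E\TV_c(X^N)$ and $\E\TV_c(M)$ are bounded in $N$. The processes $X^N(T_N\,\cdot)$ are tight, and their limit points are continuous.
\end{lemma}

\begin{proof}
Let $f$ be $X^N$ or $M$. Choose $J$ with $2^{-J}T_N\in(\frac1{2N},\frac1N]$. For $j\le J$, let $\Delta_{j,i}$ be the absolute increment of $f$ over the $i$th dyadic subinterval of $[0,T_N]$ of level $j$. Let $\Delta_{J+1,i}$ be the total variation of $f$ over the $i$th interval of level $J$. By Lemma~\ref{lem:moments}, \eqref{eq:TN} and \eqref{eq:beta},
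\[
\E\Delta_{j,i}^4\le C4^{-j},\qquad 0\le j\le J+1 .
\]
Any subinterval of $[0,T_N]$ splits into at most two dyadic intervals of each level $j\le J$, and at most two pieces of level-$J$ intervals. Take $c_j=c'2^{-j/6}$, with $c'$ chosen so that $2\sum_{j\ge0}c_j=c$. A non-overlapping family uses each dyadic interval at most once. The pieces inside one level-$J$ interval can be combined, because $x\mapsto(x-c_{J+1})^+$ is superadditive. Hence
\[
\TV_c(f)\le\sum_{j,i}(\Delta_{j,i}-c_j)^+\le\sum_{j,i}\Delta_{j,i}^4/c_j^3 .
\]
The mean of the right side is at most $C\sum_j2^{-j/2}$.

By the same splitting, the modulus of continuity of $f$ at lag $2^{-j_0}T_N$ is at most $2\sum_{j\ge j_0}\max_i\Delta_{j,i}$ for $j_0\le J$. This has $L^4$ norm $O(2^{-j_0/4})$. Together with stationarity of the increments, it gives the last assertion.
\end{proof}

\paragraph{Comparison of reflections.}
We record the deterministic facts about reflections that were used above. Here $d>0$.

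\begin{lemma}\label{lem:reflect}
Let $w$ be a reflection in $\Omega$ of a continuous path $x$ on $[a,b]$.
\begin{enumerate}
\item[(a)] Let $y$ be right-continuous with left limits, stay within $\varepsilon$ of $\Omega$, have jumps of size at most $\varepsilon$, and satisfy $|y(a)-w(a)|\le\varepsilon$. Suppose that $y-x-U$ has oscillation at most $\varepsilon$, for a function $U$ that satisfies \eqref{eq:push} with $y$ in place of $W$. Then $\sup|y-w|\le3\varepsilon$. In particular, the reflection is Lipschitz in $x$ for the uniform norm.
\item[(b)] If $k$ is continuous and nondecreasing, and $\tilde w$ is a reflection of $x+k$ with $\tilde w(a)\ge w(a)$, then $\tilde w\ge w$.
\item[(c)] If $x$ has oscillation greater than $d$ on $[a,t]$, then all reflections of $x$ on $[a,b]$ agree on $[t,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $y(t)-w(t)>\varepsilon$, and let $s=\sup\{r\le t:y(r)-w(r)\le\varepsilon\}$. Then $y(s)-w(s)\le2\varepsilon$. On $(s,t)$ we have $y>w+\varepsilon$, hence $y>\omega_-$ and $w<\omega_+$. So
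\[
y(t)-y(s)\le x(t)-x(s)+\varepsilon\le w(t)-w(s)+\varepsilon .
\]
This gives $y-w\le3\varepsilon$. The other bound is symmetric.

(b) On an interval where $w>\tilde w$, we have $w>\omega_-$ and $\tilde w<\omega_+$. So $w-\tilde w$ is nonincreasing there, and it cannot become positive.

(c) By (b), two reflections of $x$ stay ordered, and they coincide once they meet. Suppose that $w<\tilde w$ on $[a,t]$. Then $w<\omega_+$ and $\tilde w>\omega_-$ there. For $a\le r\le s\le t$ it follows that
\[
-d\le\tilde w(s)-\tilde w(r)\le x(s)-x(r)\le w(s)-w(r)\le d,
\]
contrary to the hypothesis.
\end{proof}

\end{document}
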